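# Jointly Regular Multisplittings for Symmetric Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multisplitting method for the symmetric linear complementarity problem (LCP) combines the solutions of several subproblems by means of weight matrices. Machida, Fukushima and Ibaraki proved its subsequential convergence for regular splittings, under two conditions on the problem and a descent test on the weights. In this paper, we introduce *joint regularity*, an a priori condition on the splittings and nonnegative weights. It permits indefinite matrices and does not require any individual splitting to be regular. If it holds uniformly and the associated quadratic function is bounded below on the orthant, the entire sequence converges linearly without a descent test. Under the same boundedness condition, the descent test alone gives linear convergence of the distance to the solution set.

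We also prove a converse for two classes of P-matrix splittings: symmetric splittings, and splittings with a common symmetric part that include a transposed pair. In these classes, uniform joint regularity is necessary and sufficient for convergence with all convex scalar weights and all constant vectors, apart from runs along which the quadratic function tends to $-\infty$. As an application, we determine the exact range of the relaxation parameter for averaged forward and backward SOR on strictly copositive problems.

**Keywords:** Linear complementarity problem, multisplitting, indefinite matrix, linear convergence, successive overrelaxation.

## 1 Introduction

Let $M\in R^{n\times n}$ be symmetric and let $q\in R^n$. The problem LCP$(q,M)$ asks for a vector $z$ with

$$z\ge 0,\qquad g(z):=Mz+q\ge 0,\qquad z^Tg(z)=0. \tag{1.1}$$

Its solution set $Z^*$ consists of the stationary points of

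$$f(z)=\tfrac12 z^TMz+q^Tz \tag{1.2}$$

on the nonnegative orthant. We do not assume that $f$ is convex.

The iteration defined by one regular splitting of $M$ is well understood. Subsequential convergence goes back to Mangasarian [9]. For positive semidefinite $M$, convergence of the entire sequence was proved by Luo and Tseng [6] and by Iusem [5]. Luo and Tseng [7] obtained linear convergence for arbitrary symmetric $M$ when $f$ is bounded below on the feasible set.

Multisplitting was introduced for linear equations by O'Leary and White [12]. Machida, Fukushima and Ibaraki [8] carried it over to the symmetric LCP and proved subsequential convergence. Their theorem requires the combined point to be feasible and no worse, in terms of $f$, than the worst subproblem solution. This test is automatically passed when $f$ is convex and the weights are convex scalars, but in general it has to be enforced during the run. Later analyses that need no test use other structure. The results of Bai [1] and those surveyed by Bai and Evans [2] rest mainly on H-matrix and comparison arguments. The theory of subspace correction in [13, 14] assumes convexity.

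In this paper, we ask when the test can be omitted for an arbitrary symmetric matrix. Regularity of the individual splittings turns out to be neither sufficient nor, for given weights, necessary. We replace it by a condition called joint regularity and obtain the following results.

1. Suppose that $f$ is bounded below on the orthant. Then a uniformly jointly regular multisplitting converges linearly to a solution. The same theorem covers iterations that pass the descent test, and it contains the main theorem of [8] (Theorem 3.1).
2. For the two classes of P-matrix splittings named in the abstract, we characterize when all convex scalar weights may be used. The criterion involves the harmonic means of the symmetric parts of the splitting matrices. When it fails, some $q$ and some weights produce a cycle of length one or two that contains no solution (Theorem 4.1).
3. For $M$ with positive diagonal and $f$ bounded below on the orthant, we give explicit relaxation ranges for the multisplitting version of parallel SOR [8, 10]. One range is exact for averaged forward and backward sweeps. Another allows arbitrary nonnegative diagonal weights, with no definiteness or H-matrix assumption (Corollaries 5.1 and 5.2).

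The passage from a descent estimate to a linear rate follows Luo and Tseng [7]. The new ingredients are joint regularity, the descent estimate for the combined step, and the converse.

Section 2 recalls the method and the known results that we use. Section 3 proves the convergence theorem, and Section 4 proves the converse. Section 5 treats SOR. Section 6 gives examples on the role of the assumptions, and Section 7 contains closing remarks.

## 2 Multisplitting Method for the Symmetric LCP

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. For a nonnegative diagonal matrix $E$, let $\|d\|_E^2=d^TEd$. Minima and absolute values of vectors, and absolute values of matrices, are taken entrywise.

A splitting $M=B+C$ is *regular* if $d^T(B-C)d>0$ for all $d\neq0$. A matrix $B$ is a *Q-matrix* if LCP$(p,B)$ is solvable for every $p$, and a *P-matrix* if all its principal minors are positive.

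Throughout the paper, $M=B_k+C_k$, $k=1,\dots,K$, are splittings in which each $B_k$ is a Q-matrix. They are not assumed regular. The weights $E_k(t)$ are diagonal matrices with $\sum_kE_k(t)=I$.

**Algorithm 2.1** [8] **(Multisplitting method)**

**Step 1.** Take $z(0)\ge0$ and put $t:=0$.

**Step 2.** For each $k$, compute any solution $y_k(t)$ of LCP$(q+C_kz(t),B_k)$.

**Step 3.** Stop if some $y_k(t)$ equals $z(t)$. Otherwise put $z(t+1)=\sum_kE_k(t)y_k(t)$, increase $t$ by one and go to Step 2.

If the algorithm stops, then $z(t)\in Z^*$. We call $y$ a *$B$-step from $z$* if

$$y\ge0,\qquad w:=g(z)+B(y-z)\ge0,\qquad w^Ty=0. \tag{2.1}$$

Thus $y_k(t)$ is a $B_k$-step from $z(t)$. The theorem to be improved is the following.

**Theorem 2.1** [8, Theorem 3.1] *Let all the splittings be regular, and suppose that for every $t$*

$$z(t+1)\ge0,\qquad f(z(t+1))\le\max_k f(y_k(t)). \tag{2.2}$$

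*Assume also that*

(a) *$\inf_{z\ge0}f(z)>-\infty$;*

(b) *$q^Tu>0$ for every nonzero $u\ge0$ with $Mu\ge0$ and $u^TMu=0$.*

*Then $\{z(t)\}$ is bounded and its accumulation points belong to $Z^*$.*

Conditions (a) and (b) hold for all $q$ if $M$ is strictly copositive, that is, if $u^TMu>0$ for all nonzero $u\ge0$.

We shall use three standard facts.

- **(F1)** [3, Section 3.3] $B$ is a P-matrix if and only if LCP$(p,B)$ has exactly one solution for every $p$. A symmetric P-matrix is positive definite.
- **(F2)** [11] If $B$ is a P-matrix, there is a constant $c_B$ such that the solution $y$ of LCP$(p,B)$ satisfies $\|x-y\|\le c_B\|\min(x,Bx+p)\|$ for all $p$ and $x$.
- **(F3)** [4] The distance from a point to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the norm of the constraint violations at that point. The constant depends only on the coefficient matrix.

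## 3 Convergence of Jointly Regular Multisplittings

We begin with the new condition on the splittings and weights.

**Definition 3.1** *A family $d=(d_1,\dots,d_K)$ of vectors in $R^n$ is* compatible *if*

$$(d_k-d_l)_i\,(B_kd_k-B_ld_l)_i\le0\qquad\text{for all } i,k,l. \tag{3.1}$$

*Let $E_k$ be nonnegative diagonal matrices with sum $I$, and put*

$$\bar d=\sum_kE_kd_k,\qquad \Phi(d)=\sum_kd_k^TE_kB_kd_k-\tfrac12\bar d^{\,T}M\bar d .$$

*The multisplitting $\{(B_k,C_k,E_k)\}$ is* jointly regular with modulus $\gamma>0$ *if every compatible family satisfies*

$$\Phi(d)\ge\gamma\sum_k\left(\|d_k\|_{E_k}^2+\|B_kd_k\|_{E_k}^2\right). \tag{3.2}$$

The definition involves neither $q$ nor the iterates. If $E_k=I$ for one index $k$, then $\Phi(d)=\frac12d_k^T(B_k-C_k)d_k$. For $K=1$, joint regularity is therefore ordinary regularity. A sufficient condition is that (3.2) hold for all families, which amounts to the semidefiniteness of one symmetric matrix of order $Kn$. Simpler criteria are given in Sections 4 and 5.

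The next assumption is in force throughout this section.

**Assumption 3.1** *There is $\gamma>0$ such that each iteration $t$ satisfies at least one of the following:*

(J) *the weights $E_k(t)$ are nonnegative and $\{(B_k,C_k,E_k(t))\}$ is jointly regular with modulus $\gamma$;*

(T) *$z(t+1)\ge0$, and $f(z(t+1))\le f(y_k(t))$ for at least one $k$ such that $(B_k,C_k)$ is regular.*

The hypotheses of Theorem 2.1 imply (T). Both alternatives keep the iterates nonnegative.

For $z\ge0$, define

$$r(z)=\min(z,g(z)),\qquad \theta(z)=g(z)^Tr(z).$$

For each $i$, either $r_i=g_i$ or $0\le r_i<g_i$. Hence $g_ir_i\ge r_i^2$, and

$$\theta(z)\ge\|r(z)\|^2. \tag{3.3}$$

Two lemmas prepare the main theorem. The first bounds the decrease of $f$ from below in terms of $\theta$.

**Lemma 3.1** *There is $a\in(0,1]$, depending only on $M$, the $B_k$ and $\gamma$, such that for all $t$*

$$f(z(t))-f(z(t+1))\ge a\,\theta(z(t)). \tag{3.4}$$

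*At iterations satisfying* (J), *we also have*

$$f(z(t))-f(z(t+1))\ge\gamma\|z(t+1)-z(t)\|^2. \tag{3.5}$$

**Proof.** We omit $t$ and write $g=g(z)$, $r=r(z)$, $d_k=y_k-z$ and $w_k=g+B_kd_k$. By (2.1),

$$(d_k-d_l)_i(B_kd_k-B_ld_l)_i=(y_k-y_l)_i(w_k-w_l)_i=-(y_k)_i(w_l)_i-(y_l)_i(w_k)_i\le0 .$$

Thus $d$ is compatible.

Suppose that (J) holds. Since $E_k$ is diagonal, $w_k^TE_ky_k=0$. Therefore

$$g^TE_kd_k=(w_k-B_kd_k)^TE_kd_k=-w_k^TE_kz-d_k^TE_kB_kd_k .$$

The next iterate is $z+\bar d$. Summing over $k$ and expanding $f$, we obtain

$$f(z)-f(z+\bar d)=\sum_kw_k^TE_kz+\Phi(d), \tag{3.6}$$

where each term $w_k^TE_kz$ is nonnegative.

Since $\min(z+d_k,\,g+B_kd_k)=0$, we have $|r_i|\le\max\{|(d_k)_i|,|(B_kd_k)_i|\}$. Together with $r_i\le z_i$ and $w_k\ge0$, this gives

$$g_ir_i=(w_k)_ir_i-(B_kd_k)_ir_i\le (w_k)_iz_i+(d_k)_i^2+(B_kd_k)_i^2 .$$

Multiplying by $(E_k)_{ii}$ and summing over $i$ and $k$ yields

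$$\theta(z)\le\sum_k\left(w_k^TE_kz+\|d_k\|_{E_k}^2+\|B_kd_k\|_{E_k}^2\right). \tag{3.7}$$

By (3.2), (3.6) and (3.7), the decrease of $f$ is at least $\min\{1,\gamma\}\,\theta(z)$. Convexity of the square, applied in each coordinate, gives

$$\|\bar d\|^2\le\sum_k\|d_k\|_{E_k}^2, \tag{3.8}$$

so (3.5) also follows from (3.2) and (3.6).

Now suppose that (T) holds with index $k$. Since $(B_k,C_k)$ is regular, the weights $E_k=I$ and $E_l=0$ for $l\ne k$ satisfy (3.2) with a modulus $\gamma_k>0$ depending only on $M$ and $B_k$. The preceding argument, applied to these weights, gives $f(z)-f(y_k)\ge\min\{1,\gamma_k\}\,\theta(z)$. Hence (3.4) holds with $a$ equal to the least of $1$, $\gamma$ and the numbers $\gamma_k$ of the regular splittings. □

The second lemma is a form of the error bound of Luo and Tseng [7]. We include a proof because we need the estimate for $f$ in terms of $\theta$.

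**Lemma 3.2** *The function $f$ takes only finitely many values on $Z^*$. Moreover, there are $\kappa\ge2$, depending only on $M$, and $\delta>0$ with the following property. If $z\ge0$ and $\theta(z)\le\delta$, then some $x\in Z^*$ satisfies*

$$\|z-x\|^2\le\kappa\,\theta(z),\qquad |f(z)-f(x)|\le\kappa\,\theta(z). \tag{3.9}$$

**Proof.** For $L\subseteq\{1,\dots,n\}$ with complement $\bar L$, let

$$Z_L=\{x:\ x_L=0,\ g_{\bar L}(x)=0,\ x_{\bar L}\ge0,\ g_L(x)\ge0\}.$$

The set $Z^*$ is the union of these polyhedra. For $x,x'\in Z_L$,

$$f(x)-f(x')=\tfrac12(g(x)+g(x'))^T(x-x')=0 .$$

This proves the first assertion.

The set $R_L=\{(z_L,g_{\bar L}(z)):z\ge0,\ g_L(z)\ge0\}$ is an affine image of a polyhedron, so it is closed. It contains $0$ exactly when $Z_L\neq\emptyset$. Choose $\delta>0$ such that, whenever $Z_L$ is empty, every point of $R_L$ has squared norm greater than $\delta$.

Let $z\ge0$ with $\theta(z)\le\delta$, and take $L=\{i:z_i<g_i(z)\}$. Up to the order of its components, $r(z)$ equals $(z_L,g_{\bar L}(z))\in R_L$. By (3.3), $Z_L$ is nonempty. The point $z$ satisfies the inequalities defining $Z_L$, and its residual in the equations is $r(z)$. By (F3), there is $x\in Z_L$ with $\|z-x\|\le c\|r(z)\|$, where $c$ depends only on $M$.

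Since $g(x)^T(z-x)=g_L(x)^Tz_L$, we have

$$f(z)-f(x)=g_L(z)^Tz_L+(M(x-z))_L^Tz_L+\tfrac12(z-x)^TM(z-x).$$

Here $0\le g_L(z)^Tz_L\le\theta(z)$ and $\|z_L\|\le\|r(z)\|$. By (3.3), the inequalities (3.9) hold with $\kappa=2+c^2+(c+c^2/2)\|M\|$. □

We come to the main theorem. Put $\sigma=(1-a/\kappa)^{1/2}\in(0,1)$. This number depends only on $M$, the $B_k$ and $\gamma$, and not on $q$ or $z(0)$.

**Theorem 3.1** *Let Algorithm 2.1 generate an infinite sequence $\{z(t)\}$ under Assumption 3.1. Suppose that $\{f(z(t))\}$ is bounded below, as is the case under condition* (a). *Then $Z^*\neq\emptyset$ and the following hold.*

(i) *$f(z(t))$ converges to a limit $v$, and $0\le f(z(t+1))-v\le\sigma^2(f(z(t))-v)$ for all large $t$. Moreover, $\operatorname{dist}(z(t),Z^*)=O(\sigma^t)$.*

(ii) *If* (J) *holds for all large $t$, then $\|z(t)-z^*\|=O(\sigma^t)$ for some $z^*\in Z^*$.*

(iii) *If every $B_k$ is a P-matrix and $\max_k\|E_k(t)\|=O(\eta^t)$ for some $1\le\eta<1/\sigma$, then $\|z(t)-z^*\|=O((\eta\sigma)^t)$ for some $z^*\in Z^*$.*

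**Proof.** Write $f_t=f(z(t))$ and $\theta_t=\theta(z(t))$. By (3.4), $f_t$ is nonincreasing. Hence it has a limit $v$, and $\theta_t\to0$.

For large $t$, Lemma 3.2 supplies $x(t)\in Z^*$ satisfying (3.9) with $z=z(t)$. Then $f(x(t))\to v$. Since $f(Z^*)$ is finite, $f(x(t))=v$ for all large $t$. For such $t$,

$$f_t-v\le\kappa\theta_t\le\frac{\kappa}{a}(f_t-f_{t+1}),$$

which gives $f_{t+1}-v\le\sigma^2(f_t-v)$. Consequently

$$a\theta_t\le f_t-f_{t+1}\le f_t-v=O(\sigma^{2t}). \tag{3.10}$$

The first inequality in (3.9) now completes the proof of (i).

In case (ii), (3.5) and (3.10) give $\|z(t+1)-z(t)\|=O(\sigma^t)$.

In case (iii), apply (F2) with $p=q+C_kz(t)$ and $x=z(t)$. By (3.3) and (3.10),

$$\|y_k(t)-z(t)\|\le c_{B_k}\|r(z(t))\|=O(\sigma^t).$$

Hence $z(t+1)-z(t)=\sum_kE_k(t)(y_k(t)-z(t))$ has norm $O((\eta\sigma)^t)$.

In both cases, summing the steps shows that $z(t)$ converges at the stated rate. The limit belongs to the closed set $Z^*$ by (i). □

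Theorem 2.1 follows from part (i), because condition (b) makes $Z^*$ bounded. Indeed, suppose that some $Z_L$ contains a ray $\{x+su:s\ge0\}$ with $u\ne0$. Then $u\ge0$, $Mu\ge0$, $u_L=0$ and $(Mu)_{\bar L}=0$. Thus $u^TMu=0$ and $q^Tu=g(x)^Tu-x^TMu=0$, contrary to (b).

The P-matrix hypothesis in (iii) holds for the SOR splittings of Section 5. It also holds for every regular splitting of a positive semidefinite $M$, since $2B_k=M+(B_k-C_k)$ is then positive definite. Example 6.3 shows that the growth restriction in (iii) cannot be deleted.

## 4 A Necessary and Sufficient Condition

In this section, the weights are *convex scalar weights*:

$$E_k=\alpha_kI,\qquad \alpha\in\Delta:=\Big\{\alpha\in R^K:\ \alpha\ge0,\ \sum_k\alpha_k=1\Big\}.$$

Let $S_k=(B_k+B_k^T)/2$. When all $S_k$ are positive definite, their weighted harmonic mean is

$$S(\alpha)=\Big(\sum_k\alpha_kS_k^{-1}\Big)^{-1}.$$

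The first lemma gives a criterion for joint regularity. Inequality (4.1) in its proof is familiar from additive Schwarz theory; see [14, Lemma 2.4].

**Lemma 4.1** *Let all $S_k$ be positive definite, and let $\Lambda\subseteq\Delta$ be a compact set on which $2S(\alpha)-M$ is positive definite. Then the multisplittings with weights $\alpha\in\Lambda$ are jointly regular with a common modulus.*

**Proof.** Let $d$ be any family and put $h=S(\alpha)\bar d$. Then

$$\sum_k\alpha_kd_k^TS_kd_k-\bar d^{\,T}S(\alpha)\bar d=\sum_k\alpha_k(d_k-S_k^{-1}h)^TS_k(d_k-S_k^{-1}h)\ge0. \tag{4.1}$$

By compactness, there is $\beta\in(0,1)$ such that $2\beta S(\alpha)-M$ is positive semidefinite for all $\alpha\in\Lambda$. Hence

$$\Phi(d)\ge(1-\beta)\sum_k\alpha_kd_k^TS_kd_k .$$

Each $d_k^TS_kd_k$ is at least a fixed positive multiple of $\|d_k\|^2+\|B_kd_k\|^2$. This proves (3.2). □

The second lemma constructs cycles. It uses the positive and negative parts of a vector, as in the classical proof of (F1). We write $d^+=\max(d,0)$ and $d^-=\max(-d,0)$.

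**Lemma 4.2** *Let $B$ be an $n\times n$ matrix.*

(i) *If $B+B^T-M$ is not positive definite, then for some $q$ there are distinct $z,z'\ge0$ such that $z'$ is a $B$-step from $z$ and $z$ is a $B^T$-step from $z'$.*

(ii) *If $B+B^T$ is not positive definite, then for some $q$ there are $z\ge0$ and $d\neq0$ such that $z+d$ is a $B$-step from $z$ and $z-d$ is a $B^T$-step from $z$.*

**Proof.** (i) Take $d\neq0$ and $\lambda\ge0$ with $(B+B^T-M)d=-\lambda d$. Put $z=d^-$ and $z'=d^+$, so that $z'-z=d$. Choose $q$ such that $g(z)+Bd=\lambda d^-$. Then

$$g(z')-B^Td=\lambda d^--(B+B^T-M)d=\lambda d^+ .$$

Since $(d^+)^Td^-=0$, both steps satisfy (2.1).

(ii) Take $d\ne0$ and $\lambda\ge0$ with $(B+B^T)d=-\lambda d$. Put $z=d^++d^-$, and choose $q$ such that $g(z)+Bd=\lambda d^-$. Then $g(z)-B^Td=\lambda d^+$. Since $z+d=2d^+$ and $z-d=2d^-$, both steps satisfy (2.1). □

We can now prove the converse. By (F1), its P-matrix hypothesis says that the subproblems are always uniquely solvable.

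**Theorem 4.1** *Let all $B_k$ be P-matrices, and assume one of the following:*

(1) *all $B_k$ are symmetric;*

(2) *$K\ge2$, $S_1=\dots=S_K$ and $B_2=B_1^T$.*

*Then the following statements are equivalent.*

(i) *For every $q$, every $z(0)\ge0$ and every sequence of convex scalar weights, Algorithm 2.1 stops at a solution, converges to a solution, or satisfies $f(z(t))\to-\infty$.*

(ii) *All $S_k$ are positive definite, and $2S(\alpha)-M$ is positive definite for every $\alpha\in\Delta$.*

(iii) *The multisplittings with weights $\alpha\in\Delta$ are jointly regular with a common modulus.*

*If they hold, the convergence in* (i) *is R-linear. If they fail, some $q$, $z(0)$ and convex scalar weights produce an infinite sequence of period one or two that contains no solution. In case* (1), *these weights can be taken constant.*

If $M$ is strictly copositive, the alternative $f(z(t))\to-\infty$ cannot occur, and (i) asserts that every run reaches or converges to a solution.

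**Proof.** Lemma 4.1 shows that (ii) implies (iii). Under (iii), $f(z(t))$ is nonincreasing by Lemma 3.1. Theorem 3.1(ii) then gives (i) and the linear rate.

It remains to construct a periodic sequence when (ii) fails. At each point $z$ of the cycles below, at least one $B_k$-step differs from $z$. Such a point is not in $Z^*$, since a solution is its own $B_k$-step and that step is unique. In particular, the algorithm does not stop there.

Consider case (2), where $S_k=S_1$ for all $k$. If $S_1$ is not positive definite, apply Lemma 4.2(ii) with $B=B_1$. The weights $\alpha_1=\alpha_2=1/2$ then give a constant sequence. If $S_1$ is positive definite, then $S(\alpha)=S_1$, so $2S_1-M$ is not positive definite. By Lemma 4.2(i), giving full weight alternately to $B_1$ and $B_2$ produces a sequence of period two.

Consider case (1). Here $S_k=B_k$ is positive definite by (F1). If some $2B_k-M$ is not positive definite, Lemma 4.2(i) gives a sequence of period two with $\alpha_k=1$.

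Otherwise, the least eigenvalue of $2S(\alpha)-M$ is positive at the vertices of $\Delta$ and nonpositive somewhere in $\Delta$. By continuity it vanishes at some $\alpha\in\Delta$. For this $\alpha$, take $u\ne0$ with $Mu=2S(\alpha)u$, and put

$$h=S(\alpha)u,\qquad d_k=B_k^{-1}h .$$

Then $\sum_k\alpha_kd_k=u$. Choose $z\ge0$ so large that $z+d_k\ge0$ and $z+u-d_k\ge0$ for all $k$, and let $q=-h-Mz$. Then $g(z)=-h$ and $g(z+u)=h$.

It follows that $z+d_k$ is the $B_k$-step from $z$, and that $z+u-d_k$ is the $B_k$-step from $z+u$, with $w=0$ in (2.1) in both cases. With the constant weights $\alpha$, the iterates alternate between $z$ and $z+u$. □

Regularity of a splitting depends only on its symmetric part. Theorem 4.1 identifies the best condition of this kind for multisplittings with positive definite $S_k$. By Lemma 4.1 and Theorem 3.1, condition (ii) implies statement (i) whatever the skew-symmetric parts of the $B_k$ may be. By case (1), it is necessary when those parts vanish.

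## 5 An Application

We now consider the parallel SOR splittings of Mangasarian and De Leone [10], as combined in [8, Algorithm 4.1]. Suppose that the diagonal part $D$ of $M$ is positive. The change of variable $z\mapsto D^{1/2}z$ preserves the algorithm and its weights, and replaces $M$ by $D^{-1/2}MD^{-1/2}$. We therefore assume $D=I$.

Processor $k$ partitions $\{1,\dots,n\}$ into blocks and orders each block. Let $(H_k)_{ij}=M_{ij}$ if $j$ precedes $i$ in the same block, and let $(H_k)_{ij}=0$ otherwise. For $\omega_k>0$, put

$$B_k=\omega_k^{-1}I+H_k,\qquad M_k=I+H_k+H_k^T .$$

After a symmetric permutation, $B_k$ is triangular with positive diagonal, so it is a P-matrix. The matrix $M_k$ is the block diagonal part of $M$, and

$$2S_k=(2/\omega_k-1)I+M_k. \tag{5.1}$$

Define

$$\mu=\max\{0,-\lambda_{\min}(M)\},\qquad \nu_k=\lambda_{\max}(M-M_k),\qquad \rho=\big\|\,|M-I|\,\big\| .$$

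We have $\nu_k\ge0$, since $M-M_k$ has zero trace.

**Corollary 5.1** *Let $f$ be bounded below on the orthant. In each of the following cases, Algorithm 2.1 with the above splittings stops at a solution or converges R-linearly to a solution.*

(i) *The weights are any sequence of convex scalar weights, and $\omega_k<2/(1+\mu+\nu_k)$ for all $k$.*

(ii) *The weights are any sequence of nonnegative diagonal matrices with $\sum_kE_k(t)=I$, and $\omega_1=\dots=\omega_K=\omega<2/(1+4\rho)$.*

**Proof.** By Theorem 3.1(ii), it suffices to establish joint regularity with a modulus independent of the weights.

(i) The matrix $G=(M+\mu I)/2$ is positive semidefinite. By (5.1),

$$2(S_k-G)=(2/\omega_k-1-\mu)I-(M-M_k)$$

is positive definite. Hence, in the semidefinite order, $S_k\succeq G+\varepsilon I\succ0$ for all $k$ and some $\varepsilon>0$. Inversion reverses this order, so $S(\alpha)\succeq G+\varepsilon I$. Thus $2S(\alpha)-M\succ0$ on $\Delta$, and Lemma 4.1 applies.

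(ii) Put $N=M-I$ and $A=|N|$. Let $d$ be compatible, and let $s^2=\sum_k\|d_k\|_{E_k}^2$. Let $\ell_j$ be the length of the smallest interval $T_j$ containing $0,(d_1)_j,\dots,(d_K)_j$.

Each of the numbers $(H_kd_k)_i$ and $\frac12(N\bar d)_i$ has the form $\sum_jN_{ij}\xi_j$ with $\xi_j\in T_j$. Therefore

$$|H_kd_k-H_ld_l|\le A\ell,\qquad |H_kd_k-\tfrac12N\bar d|\le A\ell . \tag{5.2}$$

Condition (3.1) gives

$$|d_k-d_l|\le\omega|H_kd_k-H_ld_l|\le\omega A\ell .$$

Since $\bar d_i$ is a convex combination of the $(d_k)_i$, it follows that $\ell\le|\bar d|+\omega A\ell$. As $\omega\rho<1/2$, this and (3.8) yield

$$\|\ell\|\le2\|\bar d\|\le2s .$$

By (5.2) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\Phi(d)&=\omega^{-1}s^2-\tfrac12\|\bar d\|^2+\sum_kd_k^TE_k\left(H_kd_k-\tfrac12N\bar d\right)\\
&\ge\left(\omega^{-1}-\tfrac12\right)s^2-s\|A\ell\|\\
&\ge\left(\omega^{-1}-\tfrac12-2\rho\right)s^2 .
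\end{aligned}
$$

The last coefficient is positive. Finally, $|B_kd_k|\le(\omega^{-1}I+A)\ell$ for every $k$, so

$$\sum_k\|B_kd_k\|_{E_k}^2\le4(\omega^{-1}+\rho)^2s^2 .$$

Thus (3.2) holds with a modulus depending only on $\omega$ and $\rho$. □

The H-matrix case is $\rho<1$, where comparison arguments give larger ranges (see [1, 2]). Part (ii) applies to every $\rho$.

When the processors share a partition and two of them sweep in opposite directions, the range can be found exactly.

**Corollary 5.2** *Suppose that all processors use the same partition and the same $\omega>0$, and that processor 2 reverses the orders of processor 1. Then statement* (i) *of Theorem 4.1 holds if and only if*

$$\omega<\frac{2}{1+\max\{\nu_1,\,-\lambda_{\min}(M_1)\}} .$$

*For a single block, this condition is $\omega<2/(1+\mu)$.*

**Proof.** We are in case (2) of Theorem 4.1. By (5.1), $S_1$ is positive definite exactly when $2/\omega-1>-\lambda_{\min}(M_1)$. Likewise, $2S_1-M$ is positive definite exactly when $2/\omega-1>\nu_1$. For a single block, $M_1=M$ and $\nu_1=0$. □

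A full SOR sweep is a regular splitting for every $\omega\in(0,2)$, whether or not $M$ is definite. Averaging sweeps in opposite orders reduces the admissible interval to exactly $(0,2/(1+\mu))$. In particular, for strictly copositive $M$, averaged forward and backward Gauss–Seidel sweeps succeed for all $q$, all starting points and all convex scalar weights if and only if $I+M$ is positive definite.

## 6 Examples

In each example $n=K=2$ and $M$ is strictly copositive, so conditions (a) and (b) hold.

**Example 6.1 (Regular splittings whose average cycles).** Let

$$M=\begin{bmatrix}1&3\\3&1\end{bmatrix},\quad q=(-12,-12)^T,\quad B_1=\operatorname{diag}(3/2,\,3),\quad B_2=\operatorname{diag}(3,\,3/2).$$

Both splittings are regular, since $2B_k-M$ has positive diagonal and determinant $1$. With equal weights, the iterates alternate between $(4,4)^T$ and $(2,2)^T$. Thus the test (2.2) cannot simply be dropped from Theorem 2.1. Here $2S(\alpha)-M=4I-M$ is singular.

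**Example 6.2 (Nonregular splittings whose average converges).** Let $M=I$, $B_1=\operatorname{diag}(1/3,\,2)$ and $B_2=\operatorname{diag}(2,\,1/3)$. Neither splitting is regular. By Lemma 4.2(i), each of them cycles for some $q$ when used alone.

With equal weights, $2S(\alpha)-M=\frac17I$. Lemma 4.1 and Theorem 3.1(ii) give finite termination or linear convergence for every $q$ and every $z(0)\ge0$.

**Example 6.3 (Unrestricted weights).** Let

$$M=\begin{bmatrix}1&1\\1&1\end{bmatrix},\quad q=(-1,-1)^T,\quad B_1=\operatorname{diag}(3,6),\quad B_2=\operatorname{diag}(6,3).$$

Take $E_1(t)=\frac12(1+3(-2)^t)I$ and $E_2(t)=I-E_1(t)$, and consider

$$z(t)=\tfrac12(1+2^{-t})(1,1)^T+\tfrac18(-1)^t(1,-1)^T .$$

The subproblem solutions are the positive vectors

$$y_1(t)=z(t)-2^{-t}(\tfrac13,\tfrac16)^T,\qquad y_2(t)=z(t)-2^{-t}(\tfrac16,\tfrac13)^T,$$

and their weighted combination is $z(t+1)$. The vectors $y_1(t)$, $y_2(t)$ and $z(t+1)$ have the same coordinate sum, and hence the same value of $f$.

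All hypotheses of Theorem 2.1 hold, yet $\{z(t)\}$ has two accumulation points. So the descent test alone cannot guarantee convergence to a single point.

**Example 6.4 (Diagonal weights).** For $\rho\ge1$, let

$$M=\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix},\qquad q=(-1,-1)^T,\qquad \omega\ge1/\rho .$$

From $z=(1,1)^T$, the forward and backward SOR sweeps give $y_1=(0,1)^T$ and $y_2=(1,0)^T$. The weights $E_1=\operatorname{diag}(0,1)$ and $E_2=\operatorname{diag}(1,0)$ return $z$, which is not a solution. Hence, for $\rho\ge1$, a bound depending only on $\rho$ cannot exceed that of Corollary 5.1(ii) by a factor of more than $5/2$.

## 7 Conclusion

When $f$ is bounded below on the orthant, uniform joint regularity gives linear convergence of the entire multisplitting sequence. This requires no convexity, no boundedness of the solution set, no regularity of the individual splittings and no descent test. For the two classes of P-matrix splittings in Theorem 4.1, it is exactly the condition under which all convex scalar weights may be used for all $q$.

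We have not shown that joint regularity is necessary for one prescribed weight vector or for general nonsymmetric families. The best constant in Corollary 5.1(ii) also remains undetermined.
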